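# Witness terms for proof search modulo linear arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axiomatic constraint systems of Rouhling et al. let a sequent calculus postpone its witnesses, provided that these can eventually be written as terms. For linear arithmetic this may call for new function symbols, and we determine which piecewise linear ones will do. Call a constraint system *effective* if it computes finitely many constraints at each leaf, has computable operations, and decides satisfiability at the root. We prove that adding piecewise linear functions, continuous or not, to linear arithmetic over a subfield of ℝ yields exactly fifteen term languages. With real algebraic coefficients, exactly nine of them have an effective constraint system. With rational coefficients, only the language that defines if-then-else has one. For eight of the other fourteen, this relies on the recent negative solution of Hilbert's tenth problem over ℚ. Linear integer arithmetic with its usual terms has no effective constraint system.

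## 1 Introduction

Proof search with meta-variables separates two tasks: growing a proof tree, and finding terms that close all its branches. In pure first-order logic, unification decides the second task. With equality it becomes undecidable [8, 20]. For linear arithmetic, Rümmer [18] handles it with arithmetic constraints and quantifier elimination. Rouhling, Farooque, Graham-Lengrand, Mahboubi and Notin [17] gave one axiomatisation that covers both unifiers and such constraints.

Their axiom Wit requires the witnesses promised by a constraint to be terms. They point out that linear arithmetic may need a richer term syntax for this, and that proof search never has to compute the witnesses. The choice of syntax may therefore look harmless. We ask: *for which term languages does linear arithmetic have an effective constraint system?* The constraints may be any data structures, so the failure of quantifier elimination does not answer the question.

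This paper answers it for every extension by finitely many piecewise linear functions, over the rationals and over the real algebraic numbers. The answer is not monotone in the language. Over the real algebraic numbers, the plain affine terms have an effective system. Adding max destroys this property, and adding all unary piecewise linear functions does not restore it, but adding if-then-else does.

Sect. 2 introduces term languages, and Sect. 3 reduces the question to a decision problem on Skolem terms. Sect. 4 shows that there are fifteen languages. Sect. 5 gives two sources of undecidability, one Diophantine and one topological. Sect. 6 gives a decision procedure for nine languages over the real algebraic numbers. Sect. 7 combines these results, and Sect. 8 discusses related works. The longer proofs are in the appendix.

## 2 Term languages and examples

Let K be a subfield of ℝ. For algorithmic statements, K is ℚ or the field 𝔸 of real algebraic numbers. All affine functions have coefficients in K. A subset of Kⁿ is *semilinear* if it is a Boolean combination of half-spaces. A function Kⁿ → K is *piecewise linear* (PL) if it is affine on each part of a finite semilinear partition. It need not be continuous.

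Given a finite set F of PL functions, terms are built from variables, constants of K, addition, multiplication by constants, and symbols for the members of F. The atoms are t = u and t < u. A quantifier-free formula is *valid* if it holds in K for all values of its variables. A set of literals is valid if its disjunction is.

We use three standard consequences of quantifier elimination:

- Definable functions are PL.
- A true prenex sentence has PL Skolem functions.
- A sentence holds in K if and only if it holds in ℝ, when PL functions are extended by their defining formulae.

**Definition 1 (Clones).** A *clone* is a set of PL functions that contains all affine functions and is closed under composition. The least clone containing F is denoted ⟨F⟩. It consists of the functions defined by terms, and is what we mean by a *term language*.

**Definition 2 (Skolem problem).** A *solution* of a prenex sentence assigns to each existential variable a function of the preceding universal variables, so that the matrix holds everywhere. The problem Sk(F) asks whether a given prenex sentence has a solution with all its functions in ⟨F⟩.

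**Example 1.** The sentence ∀x∃X (X ≥ x ∧ X ≥ 0) is true but has no affine solution. A sequent calculus proves it by using the existential rule twice. A tree that uses the rule only once cannot be closed, although quantifier elimination reports success. Adding max repairs this sentence, but not ∀x∃X ((x > 0 → X = 1) ∧ (x ≤ 0 → X = 0)).

**Example 2.** Let ite(x,y,z) be y if x > 0, and z otherwise. Then ⟨ite⟩ contains every PL function, so Sk({ite}) is just the problem of deciding truth.

## 3 Effective Constraint Systems

We recall the setting of [17]. A *domain* d is a list of eigenvariables and meta-variables that extends an initial list d₀ of eigenvariables. An *instantiation* ρ of domain d maps each meta-variable to a term over the eigenvariables declared before it. The only instantiation of domain d₀ is ∅.

A *constraint system* has a set Ψ_d of constraints for each domain. Each σ ∈ Ψ_d has a set ⟦σ⟧ of compatible instantiations. Neither changes when an eigenvariable is appended to d. The system also has a meet on each Ψ_d, projections σ ↦ σ↓ from Ψ_{d;X} to Ψ_d, and a relation by which sets 𝒜 of literals *produce* constraints. The axioms for the constraint-producing calculus of [17] amount to the following.

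- **Proj, Wit:** ρ ∈ ⟦σ↓⟧ if and only if some instantiation (ρ, X ↦ t) belongs to ⟦σ⟧.
- **Meet:** ⟦σ ∧ σ′⟧ = ⟦σ⟧ ∩ ⟦σ′⟧.
- **PG:** ρ(𝒜) is valid if and only if ρ ∈ ⟦σ⟧ for some σ produced by 𝒜.

**Definition 3 (Effectiveness).** A constraint system is *effective* if its constraints are finite words and:

- meets and projections are computable;
- the constraints produced by a finite set 𝒜 form a finite list, computable from 𝒜 and the domain;
- for σ of domain d₀, it is decidable whether ∅ ∈ ⟦σ⟧.

Witnesses are not required to be computable. Finiteness of the lists is essential: with infinite streams, one can simply enumerate instantiations [17, Example 3].

**Theorem 1 (Reduction to the Skolem problem).** *Linear arithmetic over ℚ or 𝔸, extended by F, has an effective constraint system if and only if Sk(F) is decidable. In that case, the system can also be given the lift and the constraint-refining predicate required by the sequential calculus of [17].*

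*Proof.* See Appendix A.1. ∎

**Remark 1 (Formulae as constraints).** Take quantifier-free formulae as constraints, with ρ ∈ ⟦σ⟧ when ρ(σ) is valid, and with projections given by quantifier elimination. This satisfies the axioms exactly when ite ∈ ⟨F⟩. PL Skolem functions give sufficiency. For necessity, apply Wit to a formula defining X = ite(x,y,z), whose projection is true.

**Remark 2 (Uninterpreted predicates).** Uninterpreted predicate symbols can be added without changing our results. In a clause, replace all their literals by the disjunction of the tuple equalities **t** = **u**, taken over the pairs p(**t**), ¬p(**u**) in the clause. Under every instantiation, the result is valid exactly when the clause is.

## 4 The fifteen term languages

Write [·] for the truth value 0 or 1. Besides max and the ternary median med, we use:

- the *tests* δ(x) = [x = 0], β(x) = [0 ≤ x ≤ 1] and H(x) = [x > 0], also written τ₁, τ₂, τ₃;
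- the *hat* λ(x) = max(0, 1−|x|);
- the *clamp* κ(x) = min(1, max(0,x));
- the *switch* s(x,y) = δ(x)·y.

**Definition 4 (Pieces).** For i = 1, 2, 3, let Bᵢ be the Boolean algebra generated by the sets {τᵢ∘ℓ = 1} with ℓ affine. These generators are hyperplanes, strips and half-spaces, respectively. Let B₀ = {∅, Kⁿ}. We define three classes:

- Pᵢ consists of the functions that are affine on each part of a finite partition into sets of Bᵢ.
- Pᵢᵇ consists of the members of Pᵢ that differ from a linear function by a bounded function.
- Pᵢᶠ consists of the members of Pᵢ that differ from a linear function by a function with finite range.

**Definition 5 (Behaviour at infinity).** For a PL function f, put f_∞(v) = lim_{t→+∞} f(tv)/t. We say that f is *coarsely Lipschitz* if |f(x)−f(y)| ≤ L‖x−y‖ + M for some constants L and M. Here ‖·‖ is the maximum norm.

**Theorem 2 (Classification).** *Over every subfield K of ℝ there are exactly fifteen clones. Their members and generators are given in Fig. 1.*

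*Proof.* See Appendices A.2 to A.4. ∎

| Row | Members | Generators | Effective over 𝔸 | Effective over ℚ |
|---|---|---|---|---|
| 1 | P₀ (affine functions) | none | yes | no† |
| 2 | P₁ᶠ | δ | yes | no† |
| 3 | P₂ᶠ | β | yes | no† |
| 4 | P₃ᶠ | H | yes | no† |
| 5 | P₂ᵇ | λ, β | yes | no† |
| 6 | P₃ᵇ | λ, H | yes | no† |
| 7 | P₁ | s | yes | no† |
| 8 | P₂ | s, β | yes | no† |
| 9 | P₃ (all PL functions) | s, H | yes | yes |
| 10 | continuous members of P₂ᵇ | λ | no | no |
| 11 | continuous members of P₃ᵇ | κ | no | no |
| 12 | continuous, with f_∞ odd | med | no | no |
| 13 | continuous | max | no | no |
| 14 | coarsely Lipschitz, with f_∞ odd | med, δ | no | no |
| 15 | coarsely Lipschitz | max, δ | no | no |

**Fig. 1.** The term languages. The last two columns state whether an effective constraint system exists (Theorem 6). Entries marked † use the undecidability of Hilbert's tenth problem over ℚ.

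## 5 Undecidability

The sentences built in this section use no symbol of F.

### 5.1 Multiplying Slopes

**Theorem 3 (Diophantine obstruction).** *If ⟨F⟩ is in rows 1–8, then solvability in K of polynomial equations with integer coefficients reduces to Sk(F). Solvability in ℤ reduces to the Skolem problem of linear integer arithmetic with integer affine terms.*

*Proof.* Write each unknown as a difference of non-negative unknowns, move negative terms across the equation, and name the intermediate results. We obtain a system of equations of the forms uₖ = 1, uᵢ + uⱼ = uₖ and uᵢuⱼ = uₖ, to be solved with u₁,…,uₘ ≥ 0.

Consider ∀x ∃X₁…Xₘ ∀y ∃Y₁…Yₘ φ, where φ is the conjunction of:

1. y ≥ 0 → Yᵢ ≥ 0, for each i;
2. y ≥ x → Yᵢ ≥ Xᵢ, for each i;
3. y ≥ Xⱼ → Yᵢ ≥ Xₖ, for each equation uᵢuⱼ = uₖ;
4. Xₖ = x for each equation uₖ = 1, and Xᵢ + Xⱼ = Xₖ for each equation uᵢ + uⱼ = uₖ.

A non-negative solution of the system gives the linear solution Xᵢ = uᵢx, Yᵢ = uᵢy.

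For the converse, note that rows 1–8 are contained in P₃ᵇ ∪ P₂. If f ∈ P₃ᵇ, then f_∞ is linear. If f ∈ P₂, then f is affine outside finitely many proper strips, so f_∞ agrees with one linear function outside finitely many hyperplanes. Given a solution in ⟨F⟩, we therefore have (Xᵢ)_∞ = aᵢx and (Yᵢ)_∞ = bᵢx + cᵢy outside finitely many lines, with coefficients in K.

Evaluate φ at (tx,ty), divide by t and let t → +∞. Outside those lines, conditions 1–3 give

y > 0 ⇒ bᵢx + cᵢy ≥ 0,

y > x ⇒ bᵢx + cᵢy ≥ aᵢx,

y > aⱼx ⇒ bᵢx + cᵢy ≥ aₖx.

A linear form that is non-negative on a dense subset of such a half-plane vanishes on its boundary line. The first implication thus gives bᵢ = 0 and cᵢ ≥ 0. The second gives cᵢ = aᵢ, and the third gives aᵢaⱼ = aₖ. Condition 4 gives the remaining equations, so (aᵢ) is a non-negative solution.

Over ℤ, the same argument applies with x, y and t integers, since every rational direction contains an integer point. The slopes aᵢ are then integers. ∎

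### 5.2 Contracting Loops

**Theorem 4 (Topological obstruction).** *Over ℚ or 𝔸, if ⟨F⟩ is in rows 10–15, then Sk(F) is undecidable. This holds already for sentences with prefix ∀³∃ᵐ, for some fixed m.*

*Proof.* Fix a finitely presented group with undecidable word problem [4]. It is the fundamental group of a finite simplicial complex N, which we realise in ℝᵐ with the basis vectors as vertices. Let Q = [0,1]². From a word w, compute an edge loop representing it, parametrised by a continuous PL map γ: ∂Q → N with rational data. Consider two sentences, where x is a pair and y an m-tuple:

S: ∀x ∃y (x ∈ Q → y ∈ N) ∧ (x ∈ ∂Q → y = γ(x)),

S′: ∀x ∀t ∃y (t > 0 ∧ x ∈ tQ → y ∈ tN) ∧ (t > 0 ∧ x ∈ t∂Q → y = tγ(x/t)).

Both matrices are semilinear.

Suppose w is trivial. Then γ extends continuously to Q. Triangulate Q with rational vertices so that γ is simplicial. By relative simplicial approximation [21], γ has an extension Q → N that is simplicial on an iterated barycentric subdivision relative to ∂Q. This extension has rational data. Extend the triangulation to a larger square, and send the new vertices and the exterior to 0. We obtain a continuous PL map g with bounded support.

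The coordinates of g lie in row 10, and g solves S. Define ĝ(x,t) = t·g(x/t) for t ≠ 0, and ĝ(x,0) = 0. This map is PL, odd and positively homogeneous, and it is continuous because g is bounded. Its coordinates lie in row 12, and it solves S′.

Conversely, a continuous PL solution of S extends to the reals and contracts γ in N, so w is trivial. If f is a coarsely Lipschitz solution of S′, then x ↦ f_∞(x,1) is continuous by Lemma 2 of the appendix. It solves S because N is closed.

So S reduces the word problem to Sk(F) for rows 10 and 11, and S′ does so for rows 12–15. ∎

## 6 Decidability

In rows 2–8, a solution may have any number of pieces, so no fixed template describes all the candidates. Instead we quantify over points of a non-standard extension of ℝ and choose one real affine function at each point. Saturation then shows that finitely many of these choices suffice. The resulting statement belongs to a decidable theory of pairs of real closed fields.

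**Theorem 5 (Decidable languages).** *Over 𝔸, if ⟨F⟩ is in rows 1–9, then Sk(F) is decidable, for arbitrary quantifier prefixes.*

*Proof.* See Appendix A.5. ∎

## 7 Relating term languages to constraint systems

No algorithm decides whether an integer polynomial has an integer zero [12]. The same statement for rational zeros was announced by OpenAI [14]. It also follows from the theorem of Bhargava and Burungale that ℤ is a Diophantine subset of ℚ [3, Theorem A]. These two sources are preprints, and we use them only for the entries marked † in Fig. 1.

**Theorem 6 (Existence of effective constraint systems).** *Let F be a finite set of PL functions over K.*

1. *For K = 𝔸, an effective constraint system exists if and only if ⟨F⟩ is in rows 1–9.*
2. *For K = ℚ, given the undecidability of Hilbert's tenth problem over ℚ, one exists if and only if ite ∈ ⟨F⟩.*
3. *Linear integer arithmetic with integer affine terms has none.*

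*Proof.* Part 1 follows from Theorems 1, 2, 4 and 5. Part 2 follows from Theorems 1–4 and Example 2. Part 3 follows from Theorem 3 and the necessity half of Theorem 1, whose proof applies unchanged over ℤ. ∎

Over ℚ, Remark 1 shows that abstract constraints therefore cover no further language: if any effective system exists, quantifier elimination already provides one. Over 𝔸, they cover exactly eight further languages.

**Remark 3.** The hypothesis in part 2 cannot be avoided. For F = ∅, treat the coefficients of the Skolem terms as unknowns, and eliminate the universal variables over the real field. The question becomes whether a semialgebraic set has a rational point. By the four-square theorem, this is an instance of Hilbert's tenth problem over ℚ. So that problem and Sk(∅) reduce to each other.

## 8 Related Works and Further Work

The framework, and the observation that arithmetic witnesses may need new terms, come from [17]. Our negative results are consistent with the theorems of [17], which allow infinite streams. They do not affect Rümmer's calculus [18] either, whose constraints are not required to have term witnesses. Sk(F) is an arithmetic counterpart of the Herbrand skeleton problem [20].

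The sufficiency of conditionals is known. It underlies the synthesis method of Reynolds, King and Kuncak [16], and Sofronie-Stokkermans [19] recently used it to construct most general solutions of parametric constraints. Over the reals, affine terms and conditionals of bounded depth can be found by eliminating quantifiers from a template [6], and templates are also used for Skolemisation [7]. So decidability in rows 1 and 9 is not new. Our contribution is the classification of all the languages between these two, their decidability status, and the necessity of if-then-else over ℚ.

The algebras B₁, B₂ and B₃ appear in the classification of additive reducts of real closed fields [11, 1]. That classification is up to first-order definability, which is coarser than term definability: it identifies, for instance, H, κ, max and ite.

The description of row 13 is the max–min representation theorem [15], familiar from ReLU networks [2]. The use of a kink to recover max on bounded arguments is also known [10, Proposition E.2]. Theorem 2 can be read as a classification of PL activation functions by what they represent exactly on the whole space, with arbitrary depth and skip connections.

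Both reductions adapt known ideas. Unknown linear functions have been used to encode Diophantine equations in termination analysis [13]. Undecidability of loop contraction is classical; see [5] for stronger results on extension problems. What is needed here is that the encodings withstand every function in the clone, including the discontinuous ones.

We do not classify the extensions of integer arithmetic, where division by constants gives further languages. We also give no complexity bound for Theorem 5, and we do not claim that the resulting constraint systems are practical.

## A Full Proofs

### A.1 Proof of Theorem 1

*Necessity.* Put the matrix of the input sentence in conjunctive normal form, and append its prefix to d₀ to form a domain. For every choice of one produced constraint per clause, take the meet and project it down to d₀. This computes finitely many constraints.

By PG, Meet, Proj and Wit, one of them is compatible with ∅ exactly when some instantiation makes every clause valid. Replacing the eigenvariables of d₀ by 0, this holds exactly when the sentence has a solution in ⟨F⟩.

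*Sufficiency.* Write each domain as d = d°;**z**, where **z** lists the eigenvariables after the last meta-variable, or after d₀ if there is none. Let Ψ_d consist of the prenex formulae whose free variables are in d°. Bound variables are renamed apart whenever needed.

Put ρ ∈ ⟦σ⟧ if the matrix of ρ(σ) becomes valid when its existential variables are replaced by suitable terms. Each term may use the eigenvariables of d° and the preceding universal variables. The operations are as follows.

- A set 𝒜 of domain d produces the single constraint ∀**z** ⋁𝒜.
- The projection of σ ∈ Ψ_{d;X} is ∀**z** ∃X σ.
- The meet concatenates the prefixes and conjoins the matrices.
- The lift σ↑ is σ itself.

PG, Proj and Wit hold by definition. In a meet or a lift, the terms for a formula gain access only to variables that do not occur in its instantiated matrix, and these can be set to 0. This proves Meet. It also proves that (ρ, X ↦ t) ∈ ⟦σ↑⟧ if and only if ρ ∈ ⟦σ⟧, which gives the axiom Lift of [17]. Deciding ∅ ∈ ⟦σ⟧ is an instance of Sk(F).

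Finally, let a leaf refine its input by meeting it with the produced constraint, and let the predicate P of [17] be always true. The remaining axioms of [17] are then immediate. ∎

### A.2 Traces and Behaviour at Infinity

For a PL function f, fix non-constant affine forms ℓ₁,…,ℓₘ such that f is affine on each *cell*, that is, each non-empty set defined by prescribing all their signs. Cells are convex and relatively open. Write f_D for an affine function that agrees with f on D, and ℓ′ for the linear part of an affine function ℓ. A *trace* of f is a function t ↦ f(p+tv).

A unary PL function is in P₁ (resp. P₂) exactly when it agrees with a single affine function outside a finite (resp. bounded) set.

**Lemma 1.** *A PL function is continuous (resp. in P₁, in P₂) if and only if all its traces are.*

*Proof.* Only sufficiency needs an argument.

*Continuity.* If p lies in the closure of a cell E and q ∈ E, then the segment (p,q] lies in E. So f(p) = f_E(p), and f is continuous on each of finitely many closed sets covering Kⁿ.

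*The class P₁.* Let D and E be distinct open cells, with p ∈ D and q ∈ E. The trace through p and q agrees with f_D near p and with f_E near q. Hence f_D = f_E on that line, and in particular at p. As p is arbitrary, f_D = f_E. So f is affine outside finitely many hyperplanes, and we conclude by induction on the dimension.

*The class P₂.* For a linear subspace W, a *W-tube* is a set T = P + W with P bounded and semilinear. It belongs to B₂, being a linear preimage of a bounded semilinear set. We show by induction on dim W that every W-tube splits into finitely many sets of B₂ on which f is affine. The case W = Kⁿ is the claim.

Let J be the set of j such that ℓⱼ′ is non-zero on W. After splitting T, we may assume that the other forms have constant signs on T. If J is empty, we are done. Otherwise choose M greater than every |ℓⱼ(p)| with p ∈ P. For j ∈ J, the set T ∩ {|ℓⱼ| ≤ M} is a tube over a smaller subspace. It remains to show that f is affine on the rest U of T.

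The forms ℓⱼ′ with j ∈ J cut W into open chambers. Let c be a chamber, p ∈ T and w ∈ c. For large t, the point p+tw lies in a cell that depends only on c. Call its affine function f_c. By the choice of M, every point of U lies in such a cell. It therefore suffices to show that all the f_c agree on T.

The trace t ↦ f(p+tw) has the same affine expression at both ends, so f_c = f_{−c} on T. Now let c and e be chambers adjacent across a hyperplane V of W, and choose w in the relative interior of their common facet. Let p ∈ P, and let u ∈ W be far enough from V on the side of c. The line p+u+tw ends in the cell of c as t → +∞, and in the cell of −e as t → −∞. Hence f_c(p+u) = f_{−e}(p+u).

These u fill a half-space of W, so the equality holds on all of p + W. Thus f_c = f_{−e} = f_e on T. Any two chambers are joined by a chain of adjacent ones, which finishes the proof. ∎

**Lemma 2.** *Let f be PL.*

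1. *Suppose that f_D − f_E is bounded on D whenever a cell D lies in the closure of a cell E. Then f is coarsely Lipschitz. In particular, continuous PL functions are.*
2. *If f is coarsely Lipschitz, then f_∞ is a continuous, positively homogeneous PL function, and f − f_∞ is bounded.*

*Proof.* (1) The cells cut any segment into boundedly many points and intervals. The slopes on the intervals and the jumps at the points are bounded.

(2) For large t, the cell D containing tv depends only on the signs of the ℓⱼ′(v), and f_∞(v) = f_D′(v). So f_∞ is PL and positively homogeneous. Passing to the limit shows that it is Lipschitz.

Write the closure of a cell D as P + R, with P a polytope and R a cone. For p ∈ D and v ∈ R, the ray p+tv stays in D, and f(p+tv) − f(tv) is bounded. So f_∞(v) = f_D′(v). For x = q+v in D, with q ∈ P and v ∈ R, we obtain

f(x) − f_∞(x) = f_D(q) + f_∞(v) − f_∞(q+v),

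which is bounded. ∎

### A.3 The Fifteen Classes and their Generators

We use the theorem that a continuous PL function on ℝⁿ is a maximum of minima of the affine functions that it takes on open cells [15]. It holds over K by extension to ℝ.

**Lemma 3.** *The classes of Fig. 1 are distinct clones, with the stated generators.*

*Proof.* By Lemma 1, P₁ and P₂ are closed under composition: along a line, the inner functions agree with an affine map outside a finite or bounded set. Composition also preserves continuity, being coarsely Lipschitz, and differing from a linear function by a bounded or finite-range function. For coarsely Lipschitz functions, Lemma 2 gives (g∘f)_∞ = g_∞∘f_∞. So all fifteen classes are clones.

Each class contains its listed generators. No two classes contain the same subset of {δ, β, H, λ, κ, med, max, s}, so they are distinct.

For generation, we use the identities

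δ(x) = s(x,1) = β(x) + β(x+1) − β((x+1)/2),

β(x) = 1 − H(−x) − H(x−1),  H(x) = 1 − δ(κ(x)),

λ(x) = κ(x+1) − κ(x),  κ(x) = med(x,0,1).

Complements and intersections of indicators are given by 1−χ and δ(2−χ−χ′). So ⟨τᵢ⟩ contains the indicator 1_D of every D ∈ Bᵢ.

*Rows 1–9.* Row 1 is trivial. A member of Pᵢ with finite range is a linear combination of such indicators. Every f ∈ Pᵢ is the sum over its pieces D of s(1−1_D, f_D). If f takes values in [0,1], it is also the sum over its pieces of

λ(λ(f_D − 1) + 2·1_D − 3).

Adding linear functions and rescaling gives rows 2–9.

*Rows 13 and 11.* Row 13 is the max–min theorem. Since |u| = 1 − λ(u) on [−1,1], the hat expresses max and min on bounded arguments. If f is continuous with values in [0,1], apply κ to each affine function in a max–min expression for f. The value is unchanged and all arguments become bounded. This gives row 11.

*Row 10.* By the same observation, ⟨λ⟩ contains G∘Φ whenever G is continuous PL and Φ is a tuple of bounded members of ⟨λ⟩. We put each bounded continuous f ∈ P₂ in this form.

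Take the pieces of f to be the atoms of the algebra generated by finitely many strips {0 ≤ ℓⱼ ≤ 1}. Let Φ list the functions λ(ℓⱼ) and λ(ℓⱼ−1). The map u ↦ (λ(u), λ(u−1)) is injective and non-zero on (−1,2), and zero elsewhere.

Suppose Φ(x) = Φ(y). Each ℓⱼ either takes the same value at x and y, or lies outside [0,1] at both. So x and y lie in the same piece D, and so does x + t(y−x) for large t. Since f is bounded, f_D is constant on this line. Hence f(x) = f(y).

The set of pairs (‖Φ(x)−Φ(y)‖, |f(x)−f(y)|) is the bounded image of a continuous PL map, so it is a finite union of polytopes. It contains no point (0,b) with b > 0. Inspecting the vertices, we find L > 0 such that |f(x)−f(y)| ≤ L‖Φ(x)−Φ(y)‖. McShane's extension formula

G(z) = min_x ( f(x) + L‖z − Φ(x)‖ )

then gives a definable Lipschitz function with G∘Φ = f.

*Row 12.* By Lemma 2 and row 11, it suffices to express a continuous, odd, positively homogeneous f. Choose L with |f(x)| ≤ LΣ|xᵢ|. Put r₀ = f and

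fᵢ = med(r_{i−1}, Lxᵢ, −Lxᵢ),  rᵢ = r_{i−1} − fᵢ.

Then |rᵢ| = max(0, |r_{i−1}| − L|xᵢ|). So rₙ = 0 and f = Σfᵢ. Each fᵢ is continuous, odd and positively homogeneous, and |fᵢ| ≤ |z| for z = Lxᵢ.

Write fᵢ as a max–min expression in linear forms. By oddness, exchanging max and min leaves its value unchanged. So does replacing each form ℓ by med(ℓ,z,−z). On [−|z|,|z|], the operations med(·,·,z) and med(·,·,−z) are max and min when z ≥ 0, and min and max when z ≤ 0. Substituting them for max and min therefore expresses fᵢ in ⟨med⟩.

*Rows 14 and 15.* Write f = f_∞ + (f − f_∞), and use rows 12, 13 and 6. ∎

### A.4 Proof of Theorem 2

Fix a clone C.

**Lemma 4.** *Let g ∈ C be unary.*

1. *If g is discontinuous, then δ ∈ C.*
2. *Suppose δ ∈ C. If g ∉ P₁, then β ∈ C. If g ∉ P₂, then H ∈ C.*
3. *If g has different slopes on two open intervals, then λ ∈ C.*
4. *If g is continuous and g ∉ P₂, then κ ∈ C.*

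*Proof.* The function b_h(x) = g(x+h) − 2g(x) + g(x−h) belongs to C, is bounded, and has bounded support. On any fixed bounded interval, b_h + 2g is affine once h is large.

(1) By affine changes of argument, subtraction of an affine function and rescaling, we may assume that g(0) = 1 and that g vanishes just to the right of 0. Replacing g(u) by 2g(u/2) − g(u), we may also assume that g is a constant c just to the left of 0.

If c ≠ 2, then g(u) + g(−u) − c = (2−c)δ(u) near 0. If c = 2, then g(εg(u)) = H(u) near 0 for small ε > 0, and δ(u) = 1 − H(u) − H(−u). In both cases some member of C agrees with δ near 0. By rescaling, δ∘b ∈ C for every bounded b ∈ C.

The subsets of K whose indicators lie in C therefore form a Boolean algebra, invariant under affine bijections. It contains a non-empty set S that is bounded above, namely {b_h ≠ 0} for large h. Translate S so that sup S = 0. There are two cases.

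- If 0 ∈ S, then S ∩ (−S) = {0}.
- Otherwise S contains some (−η,0), and S ∩ (−S−η) = (−η,0). The algebra then contains all bounded open intervals, hence also {0} and [0,1].

(2) Let ℓ be the affine function that agrees with g far to the right. The set S = {g ≠ ℓ} is bounded above, and its indicator is in C. If g ∉ P₁, then S is infinite. After removing finitely many points, its supremum is not attained, and the second case above gives β. If g ∉ P₂, then S differs from (−∞,0] by a bounded set, which β lets us correct. This gives H.

(3) Suppose first that g is continuous. Near a kink a, it is an affine function plus a non-zero multiple of max(0, x−a). So C is closed under max and min of bounded members. For large h, the function |b_h| ∈ C is continuous and non-zero. After an affine change of argument and rescaling, it becomes a function b ≥ 0 with b = 0 on (−∞,0] and b(x) = x on [0,2]. Then λ(x) = min(b(1+x), b(1−x)).

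Suppose now that g is discontinuous. Then δ, β ∈ C by (1) and (2). We may assume that g vanishes near a point a and has slope 1 near a point a′. For an indicator χ ∈ C, a bounded b ∈ C and small ε > 0,

g(a + (a′−a)χ + εb) = χ·(g(a′) + εb).

Hence χb ∈ C. For large h, the slopes of b_h at a and a′ differ, so b_h is affine and non-constant on some bounded interval. Multiply b_h by the indicator of that interval. Affine substitutions and linear combinations with indicators then give 1_I·ℓ, for every bounded interval I and every affine ℓ. The hat is a sum of such functions.

(4) By (3), λ ∈ C. Subtract an affine function so that g vanishes far to the left. If g is unbounded, replace it by g(x+1) − g(x). After rescaling, g = 1 far to the right. Now g − κ is continuous with bounded support, so it belongs to ⟨λ⟩ by Lemma 3. ∎

**Lemma 5.** *If some f ∈ C is not coarsely Lipschitz, then s ∈ C.*

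*Proof.* The function f is discontinuous, so δ ∈ C by Lemmas 1 and 4. By Lemma 2, there are cells D and E, with D in the closure of E, such that f_D − f_E is unbounded on D. Choose a ray p+tv in D along which it is non-constant. For q ∈ E, the ray q+tv lies in E. Put

k(x,t) = (f − f_E)(q + δ(x)(p−q) + tv).

Then k(x,t) − k(1,t) = δ(x)h(t), where h ∈ C is affine and non-constant for t ≥ 0. After normalising, C contains δ(x)h(t) with h(t) = t for t ≥ 0.

We may arrange that e(t) = h(t) − t is bounded. Indeed, if e is unbounded, some scalar multiple u of e has slope −1 far to the left and vanishes for t ≥ 0. Replace h(t) by h(u(−t)) − h(u(t)). The new function differs from t by a bounded function, and its product with δ(x) is still in C.

Since s(x,t) = δ(x)h(t) − δ(x)e(t), it remains to obtain δ(x)e(t). If e has finite range, this is a linear combination of the indicators δ(x)δ(e(t)−c), which lie in C. Otherwise e has two different slopes, so λ ∈ C. After rescaling e affinely into [0,1], we have δ(x)e(t) = λ(e(t) + 2δ(x) − 3). ∎

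**Lemma 6.** *Let h ∈ C be continuous, positively homogeneous and non-linear. Then med ∈ C. If h is not odd, then max ∈ C.*

*Proof.* If h(v) + h(−v) ≠ 0, then h(tv) + h(−tv) is a non-zero multiple of |t|. This gives max, and hence med.

Suppose h is odd. It is not additive, so by restricting it to a plane we may assume that it is binary. Let ℋ be the set of continuous binary k ∈ C such that k(cz) = ck(z) for all c ∈ K. The functions k(·,1) with k ∈ ℋ include the affine functions and are closed under linear combinations. They are also closed under composition, since k₁(k₂(x,y),y) ∈ ℋ.

They therefore include every unary member of ⟨h(·,1)⟩. As h(·,1) is continuous and not affine, they include λ by Lemma 4. So some k ∈ ℋ satisfies k(x,y) = yλ(x/y) for y ≠ 0. By continuity, k(x,y) = y − med(y,x,−x) everywhere. Finally, with m = (b+c)/2,

med(a,b,c) = m + med(a−m, b−m, m−b). ∎

*Proof of Theorem 2.* By Lemma 3, it remains to show that C appears in Fig. 1. If δ ∉ C, all members of C are continuous. If δ ∈ C, let i be least such that C ⊆ Pᵢ; then τᵢ ∈ C. Both facts follow from Lemmas 1 and 4.

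If s ∈ C, then C = Pᵢ. Otherwise all members of C are coarsely Lipschitz by Lemma 5, and there are two cases.

*Case 1: f_∞ is linear for every f ∈ C.* Then C ⊆ P₃ᵇ by Lemma 2.

- If δ ∈ C and λ ∈ C, then i ≥ 2 and C = Pᵢᵇ.
- If δ ∈ C and λ ∉ C, every bounded member of C has finite range. Otherwise one of its traces would have a non-zero slope somewhere and slope zero at infinity. So C = Pᵢᶠ.
- If δ ∉ C and C ≠ P₀, some trace is continuous and not affine, so λ ∈ C. If C ⊆ P₂, then C is row 10. Otherwise κ ∈ C by Lemmas 1 and 4, and C is row 11.

*Case 2: f_∞ is non-linear for some f ∈ C.* Since f_∞ is continuous, two open cells of f carry different linear parts. A generic line through both gives a trace with two slopes, so λ ∈ C. Moreover f ∉ P₂, since otherwise f_∞ would agree with a linear function on a dense set.

If δ ∈ C, it follows that H ∈ C, so C contains every bounded PL function. If δ ∉ C, it follows that κ ∈ C, so C contains every bounded continuous PL function. In both cases g − g_∞ ∈ C for every g ∈ C, and hence g_∞ ∈ C.

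By Lemma 6, med ∈ C, and max ∈ C unless every g_∞ is odd. So C is row 12 or 13 when δ ∉ C, and row 14 or 15 when δ ∈ C. ∎

### A.5 Proof of Theorem 5

A *tame pair* consists of a real closed field R′ and a proper real closed subfield R with the following property. Every element of R′ that is bounded in absolute value by an element of R differs from some element of R by less than every positive element of R. The first-order theory of tame pairs is complete [9]. Being recursively axiomatised, it is decidable.

Fix an elementary extension ℝ\* of the real ordered field that is saturated over parameter sets of cardinality |ℝ|. Then (ℝ\*, ℝ) is a tame pair. Real algebraic numbers are definable in it, so they may be used as parameters. Write D\* for the extension to ℝ\* of a real semilinear set D.

By adding dummy variables, which can be set to 0 in any solution, we may assume that the input is

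∀x₁∃y₁ … ∀xₙ∃yₙ φ.

We eliminate the symbols of F from φ using their definitions. We first decide whether there is a solution in the corresponding class Pᵢ, Pᵢᵇ or Pᵢᶠ *over ℝ*.

*Admissible functions.* Define a set 𝓛ₖ of real affine functions of x₁,…,xₖ as follows.

- For Pᵢ, it contains all of them.
- For Pᵢᵇ, it also contains all of them. We introduce real linear functions Aₖ and a real M as parameters, and add the conditions |yₖ − Aₖ(x₁,…,xₖ)| ≤ M to φ.
- For Pᵢᶠ, we introduce parameters Aₖ and put 𝓛ₖ = {Aₖ + c : c ∈ ℝ}.

A function on ℝᵏ is *admissible* if it agrees with a member of 𝓛ₖ on each part of a finite partition into sets of Bᵢ. We must decide whether, for some values of the parameters, there is an admissible solution.

*The formulae.* For tuples ξ and η of the same length over ℝ\*, write ξ ∼ η if they belong to the same sets D\* with D ∈ Bᵢ. For i = 0 this always holds. For i ≥ 1 it says that τᵢ(ℓ(ξ)) = τᵢ(ℓ(η)) for every real affine ℓ, so it is definable in the pair.

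Write η|k for the first k coordinates of η. For ξ of length k and aⱼ ∈ 𝓛ⱼ, define Θₖ(ξ; a₁,…,aₖ) by downward induction:

Θₙ := ∀η ∈ (ℝ\*)ⁿ ( η ∼ ξ → φ(η, a₁(η),…,aₙ(η)) ),

Θₖ := ∀η ∈ (ℝ\*)ᵏ⁺¹ ( η|k ∼ ξ → ∃aₖ₊₁ ∈ 𝓛ₖ₊₁ Θₖ₊₁(η; a₁,…,aₖ₊₁) ).

These are formulae of the pair, because affine functions are given by their real coefficients.

Call a subset D of ℝᵏ *good for* a₁,…,aₖ if D ∈ Bᵢ and there are admissible fₖ₊₁,…,fₙ such that

φ(x, a₁(x),…,aₖ(x), fₖ₊₁(x),…,fₙ(x))

holds for every x ∈ ℝⁿ with x|k ∈ D.

**Claim.** *Θₖ(ξ; a₁,…,aₖ) holds if and only if ξ ∈ D\* for some D that is good for a₁,…,aₖ.*

For k = n, sufficiency follows by elementarity. For necessity, consider the conditions η ∈ D\*, for all D ∈ Bᵢ with ξ ∈ D\*. Together they say that η ∼ ξ, so they cannot be realised together with ¬φ. By saturation, finitely many of them already imply φ, and the intersection of the corresponding sets is good.

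Now let k < n, and assume the claim for k+1. Suppose that D is good, ξ ∈ D\* and η|k ∼ ξ. Choose the piece E of fₖ₊₁ with η ∈ E\*, and let aₖ₊₁ be its affine function. Then E ∩ (D×ℝ) is good for a₁,…,aₖ₊₁, and its extension contains η. So Θₖ holds.

Conversely, suppose Θₖ holds. By the induction hypothesis, every η with η|k ∼ ξ lies in some E\*, where E is good for a₁,…,aₖ,a with a ∈ 𝓛ₖ₊₁. By saturation, there are a set D ∈ Bᵢ with ξ ∈ D\* and finitely many such sets E₁,…,E_r that cover D×ℝ.

Define fₖ₊₁,…,fₙ at x by using the functions attached to the first Eⱼ that contains x|(k+1). If there is no such set, use fixed members of 𝓛ₖ₊₁,…,𝓛ₙ. The case distinction uses only sets of Bᵢ in the first k+1 coordinates, so these functions are admissible and have the permitted dependencies. Hence D is good, and the claim is proved.

*Conclusion.* For k = 0, the claim says that Θ₀ holds exactly when there is an admissible solution. Quantifying the parameters existentially over ℝ gives a sentence about tame pairs, whose truth is decidable.

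It remains to pass from ℝ to 𝔸. For each N, consider the statement that, for some parameters, there is an admissible solution whose pieces are Boolean combinations of at most N tests. This is a first-order statement about ordered fields, with coefficients in 𝔸. It holds in ℝ if and only if it holds in 𝔸, because both fields are real closed. A solution therefore exists over 𝔸 exactly when one exists over ℝ. By Theorem 2, the functions of a solution over 𝔸 are defined by terms. ∎
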